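# The value of an infinite time game with constrained dynamics beyond the minimum time cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a differential game on the orthant whose dynamics are given by a Skorokhod Problem and which ends when the state reaches the origin. Atar and Dupuis characterized its value when the cost is the elapsed time, and left open the case of a risk-sensitive cost. We keep their conditions on the directions of constraint, and allow any Hamiltonian that is positive at zero and is a minimum of finitely many finite convex functions. Our first main result is that the value, when finite, is Lipschitz continuous and is the only nonnegative radially linear viscosity solution that can be reached from zero along a path of strict subsolutions. The second needs a further condition on the directions, which is sharp for this purpose and holds in dimension two and for directions of Harrison–Reiman type. Under it, the value is finite exactly when a certain convex set built from the Hamiltonian is bounded, and it is then the support function of that set. For the risk-sensitive game of a multiclass network with fixed routes, a finite value is a maximum of explicit linear functions, one for each station.

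## 1 Introduction and motivation

A natural measure of a service policy in a queueing network is the time it needs to empty the network. When the arrival and service rates are uncertain, one can let an opponent choose them, and the design problem becomes a differential game. The opponent may be confined to a given set of rates, or may be charged for departing from nominal rates. The second formulation is the one associated with risk-sensitive control.

Atar and Dupuis [1] introduced a class of games that contains both. The stationary equation for the value $V$ can have several viscosity solutions, and so a selection criterion is needed. Their Theorem 4.3 supplies one in the *minimum time case* [1, Condition 4.1], in which the payoff accrues at rate one and the velocities are subject to hard constraints. It assumes that $V$ is finite and Lipschitz continuous, and it is phrased as an inequality for the Hamiltonian $H$ along the segment from $0$ to $DV(x)$. Whether the theorem can be generalized to their risk-sensitive Example 3 is left open in [1, Section 4].

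This paper settles that question. Under the conditions of [1] on the directions of constraint, we replace the minimum time assumption by $H(0)>0$. A play that never ends is charged its running cost. Theorem 4.1 shows that a finite value is automatically Lipschitz continuous, and that it is singled out by a path of strict subsolutions joining it to zero. In the minimum time case the path is $bV$, $0\le b<1$, and we recover the theorem of [1].

Theorem 4.4 then gives a finiteness criterion and a formula for $V$. It needs one more condition on the directions, which holds for all the examples of [1]. In Section 5 we use it to solve Example 3. The criterion along segments turns out to be false for that example, and it becomes true when segments are replaced by curves.

The closest later work that we know is that of Dupuis [9], who gives an explicit formula for the value of network games in the minimum time case. Atar, Dupuis and Shwartz [2, 3] treat a risk-sensitive criterion for buffer overflow. Their equation has a unique Lipschitz solution, so no selection problem arises, but their piecewise linear solution for tandem queues is a precedent for the formula of Section 5. Day [8] constructs solutions of other robust network problems from families of extremals. For unconstrained systems, the selection problem and the role of the least nonnegative supersolution are studied by Soravia [16] and McEneaney [14].

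Several of our tools are borrowed. The test function comes from [1, 11]. We combine Ishii's form of Perron's method [13] with the classical sweeping argument. Connections through strict subsolutions are also familiar in monotone dynamics [7]. The controls of the minimizing player use the extremal aiming of Krasovskii and Subbotin, in the inf-convolution form of [6]. The use of linear subsolutions to represent a convex solution goes back to Hopf's formula [4].

Section 2 treats the PDE, and Section 3 relates it to the game. The two main results are in Section 4, and Section 5 applies them to networks.

## 2 Formulation of a stationary PDE

Let $G\doteq\mathbb R^d_+$ and $S\doteq\{x\in G:\|x\|=1\}$. For $x\in G$ put
$$I(x)\doteq\{i:x_i=0\},\qquad N(x)\doteq\{a\in\mathbb R^d_+:\langle a,x\rangle=0\}.$$
Inequalities between vectors are componentwise. We are given vectors $\gamma_1,\dots,\gamma_d$ with $(\gamma_i)_i=1$, and a Hamiltonian $H\doteq\wedge_{j=1}^JH_j$. The following conditions are assumed throughout. The last two are Conditions 2.2 and 3.1 of [1].

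**Condition 2.1** *Each $H_j:\mathbb R^d\to\mathbb R$ is convex, and $H(0)>0$.*

**Condition 2.2** *There is a compact convex set $B=-B$ with $0\in B^\circ$ such that, for every outward normal $n$ at a point $z\in\partial B$ and every $i$,*
$$z_i\ge-1\Rightarrow\langle\gamma_i,n\rangle\ge0,\qquad z_i\le1\Rightarrow\langle\gamma_i,n\rangle\le0.$$

**Condition 2.3** *The matrix with columns $\gamma_i$ is completely-$\mathcal S$. That is, for each nonempty $I\subset\{1,\dots,d\}$, some nonnegative combination of the $\gamma_i$, $i\in I$, has positive $i$th component for all $i\in I$.*

The equation is
$$H(DW)=0\ \text{ in }G^\circ,\qquad \langle DW(x),\gamma_i\rangle=0\ \text{ for }i\in I(x),\ x\ne0,\qquad W(0)=0.\tag{2.1}$$

A function $W$ is *radially linear* if $W(0)=0$ and $W(\alpha x)=\alpha W(x)$ for $\alpha>0$. When $W(x)$ is finite, $D^-W(x)$ denotes the set of gradients $D\theta(x)$ of $C^1$ functions $\theta$ for which $W-\theta$ has a local minimum at $x$ relative to $G$. The set $D^+W(x)$ is defined with maxima. If $W$ is $C^1$ then $D^\pm W(x)\subset DW(x)\pm N(x)$. If $W$ is the restriction to $G$ of a finite convex function on $\mathbb R^d$, then $D^-W(x)=\partial W(x)-N(x)$.

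A *supersolution* is a radially linear, lower semicontinuous function $W:G\to[0,\infty]$ such that, for $x\neq0$ with $W(x)<\infty$,
$$p\in D^-W(x),\quad\langle p,\gamma_i\rangle>0\text{ for all }i\in I(x)\quad\Longrightarrow\quad H(p)\le0.\tag{2.2}$$
For $\delta\ge0$, a *$\delta$-subsolution* is a radially linear Lipschitz function $U:G\to\mathbb R$ such that, for $x\ne0$,
$$p\in D^+U(x),\quad\langle p,\gamma_i\rangle<0\text{ for all }i\in I(x)\quad\Longrightarrow\quad H(p)\ge\delta.\tag{2.3}$$
We say *subsolution* when $\delta=0$, and *strict subsolution* when some $\delta>0$ will do. A *solution* is both a subsolution and a supersolution.

A radially linear function $W$ is *accessible* if there are strict subsolutions $U_b$, $b\in[0,1)$, such that $U_0=0$, the map $b\mapsto U_b$ is continuous into $C(S)$, and $U_b\to W$ uniformly on $S$ as $b\uparrow1$.

We first record what is needed from the geometry.

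**Lemma 2.4** *(a) There is a norm $\Xi$, of class $C^1$ away from $0$, such that for $z\ne0$*
$$z_i\ge0\Rightarrow\langle D\Xi(z),\gamma_i\rangle\ge0,\qquad z_i\le0\Rightarrow\langle D\Xi(z),\gamma_i\rangle\le0.\tag{2.4}$$
*The function $\xi\doteq\Xi^2$ is $C^1$ and satisfies (2.4) for all $z$.*

*(b) There is a vector $m$ with $m_i>0$ and $\langle m,\gamma_i\rangle>0$ for all $i$.*

*(c) If $a\in N(x)$ and $\langle a,\gamma_i\rangle<0$ for all $i\in I(x)$, then $I(x)=\emptyset$ and $a=0$.*

**Proof** (a) As in [1], let $\Xi$ be the gauge of the closed $1$-neighborhood of $B$, which has a $C^1$ boundary. A boundary point with unit normal $n$ has the form $z+n$, where $n$ is normal to $B$ at $z$. Hence (2.4) follows from Condition 2.2.

(b) The transpose of a completely-$\mathcal S$ matrix is completely-$\mathcal S$ [15]. This gives $m\ge0$ with all $\langle m,\gamma_i\rangle>0$, and a small perturbation makes its components positive.

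(c) If $I(x)\ne\emptyset$, let $\gamma$ be the combination that Condition 2.3 provides for $I(x)$. Then $a\in N(x)$ gives $\langle a,\gamma\rangle\ge0$, while the hypothesis gives $\langle a,\gamma\rangle<0$. ∎

By (c), a function $\theta$ that is $C^1$ near $x$ satisfies (2.3) at $x$ whenever
$$H(D\theta(x))\ge\delta\quad\text{and}\quad\langle D\theta(x),\gamma_i\rangle\ge0\text{ for }i\in I(x).\tag{2.5}$$
In particular, zero is a strict subsolution. Also, if $U\le U'$ with equality at $x$, then $D^+U'(x)\subset D^+U(x)$. So the maximum of two $\delta$-subsolutions is a $\delta$-subsolution.

**Lemma 2.5** *Let $\theta$ be $C^1$ near a point $x\in G\setminus\{0\}$.*

*(a) Let $W$ be a supersolution such that $W-\theta$ has a finite local minimum at $x$. If $\langle D\theta(y),\gamma_i\rangle\ge0$ for all $y\in G$ near $x$ and $i\in I(y)$, then $H(D\theta(x))\le0$.*

*(b) Let $U$ be a $\delta$-subsolution such that $U-\theta$ has a local maximum at $x$. If $\langle D\theta(y),\gamma_i\rangle\le0$ for all $y\in G$ near $x$ and $i\in I(y)$, then $H(D\theta(x))\ge\delta$.*

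**Proof** For (a), put $\theta_\varepsilon\doteq\theta-\xi(\cdot-x)+\varepsilon\langle m,\cdot\rangle$. The function $W-\theta_\varepsilon$ has finite local minima at points $x_\varepsilon\to x$ as $\varepsilon\downarrow0$. If $i\in I(x_\varepsilon)$ then $(x_\varepsilon-x)_i\le0$, and so $\langle D\theta_\varepsilon(x_\varepsilon),\gamma_i\rangle>0$ by Lemma 2.4. Thus $H(D\theta_\varepsilon(x_\varepsilon))\le0$, and we pass to the limit. For (b), use $\theta+\xi(\cdot-x)-\varepsilon\langle m,\cdot\rangle$. ∎

Comparison can fail for (2.1). The next lemma takes its place.

**Lemma 2.6** *If $U$ is a strict subsolution, $W$ is a supersolution and $U\le W$, then $U<W$ on $S$.*

**Proof** Let $U$ be a $\delta$-subsolution with $\delta>0$, and let $\kappa$ be its Lipschitz constant for the norm $\Xi$. Suppose that $U(x_0)=W(x_0)$ for some $x_0\in S$. Take a compact neighborhood $O$ of $x_0$ in $G\setminus\{0\}$, and let $(x_n,y_n)$ maximize
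$$U(x)-W(y)-n\xi(x-y)-\xi(x-x_0)$$
over $O\times O$. The maximum is nonnegative and $W(y_n)\ge U(y_n)$, so
$$n\xi(x_n-y_n)+\xi(x_n-x_0)\le\kappa\,\Xi(x_n-y_n).$$
Therefore $n\Xi(x_n-y_n)\le\kappa$, both points tend to $x_0$, and $p_n\doteq nD\xi(x_n-y_n)$ is bounded.

For large $n$, (2.4) allows us to apply Lemma 2.5 to $W$ with the test function $-n\xi(x_n-\cdot)$, and to $U$ with $n\xi(\cdot-y_n)+\xi(\cdot-x_0)$. We obtain
$$H(p_n)\le0,\qquad H\big(p_n+D\xi(x_n-x_0)\big)\ge\delta.$$
This contradicts the uniform continuity of $H$ on bounded sets. ∎

Let $\mathcal A$ be the set of strict subsolutions that can be joined to zero by a path of strict subsolutions, continuous in $C(S)$. Taking the maximum of two paths shows that $\mathcal A$ is closed under finite maxima. Define
$$\underline W(x)\doteq\sup_{U\in\mathcal A}U(x).$$

**Theorem 2.7** *The function $\underline W$ is the least supersolution. If it is finite, then it is a Lipschitz continuous, accessible solution. Every accessible supersolution equals $\underline W$.*

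**Proof** *Step 1: $\underline W\le W$ for every supersolution $W$.* Let $U_b$, $b\in[0,1]$, be a path of strict subsolutions with $U_0=0$. The set $\{b:U_b\le W\}$ is closed and contains $0$. For $b$ in this set, $W-U_b$ has a positive lower bound on $S$, by Lemma 2.6 and lower semicontinuity. So the set is also open, and $U_1\le W$.

*Step 2: $\underline W$ is a supersolution.* It is nonnegative, lower semicontinuous and radially linear. Suppose that (2.2) fails for some $x_0$ and $p$. By scaling we may take $x_0\in S$, and radial linearity gives $\langle p,x_0\rangle=\underline W(x_0)$. Choose a $C^1$ function $\theta$ with $\theta(x_0)=\underline W(x_0)$, $D\theta(x_0)=p$, and $\theta<\underline W$ at all other points of $G$ near $x_0$. Put
$$\theta_\alpha(x)\doteq\|x\|\big(\theta(x/\|x\|)+\alpha\big).$$
Then $D\theta_0(x_0)=p$.

Let $\Sigma\doteq\{x\in S:\|x-x_0\|\le\rho\}$ and $\Sigma'\doteq\{x\in S:\|x-x_0\|=\rho\}$. Since $I(x)\subset I(x_0)$ near $x_0$, we can choose $\rho,\delta,\alpha_0>0$ so that $\theta_\alpha$ satisfies (2.5) on the cone over $\Sigma$ for $|\alpha|\le\alpha_0$, and $\theta_0<\underline W$ on $\Sigma\setminus\{x_0\}$. After decreasing $\alpha_0$ we have $\theta_{\alpha_0}<\underline W$ on $\Sigma'$. Also $\theta_{-\alpha_0}<\underline W$ on $\Sigma$. By compactness and closure under maxima, there is $U\in\mathcal A$ with
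$$U>\theta_{\alpha_0}\text{ on }\Sigma',\qquad U>\theta_{-\alpha_0}\text{ on }\Sigma.$$

For $|\alpha|\le\alpha_0$, let $U^\alpha$ equal $U\vee\theta_\alpha$ on the cone over $\Sigma$, and $U$ elsewhere. It is radially linear and agrees with $U$ near $\Sigma'$, so it is Lipschitz. Where $U^\alpha=U$ it inherits (2.3) from $U$. Near every other point it equals $\theta_\alpha$, and (2.5) applies. Thus $\alpha\mapsto U^\alpha$ is a path of strict subsolutions starting at $U^{-\alpha_0}=U$. Hence $U^{\alpha_0}\in\mathcal A$. This is impossible, because $U^{\alpha_0}(x_0)\ge\underline W(x_0)+\alpha_0$.

*Step 3: if $\underline W$ is finite, it is Lipschitz.* Choose a finite set $F\subset G$ such that each $x\in G$ with $\Xi(x)=1$ is within $\Xi$-distance $1/2$ of $F$. Fix $A>2\max_F\underline W$ and define
$$W(x)\doteq\min_{y\in G}\big[\underline W(y)+A\,\Xi(x-y)\big].$$
This function is Lipschitz and radially linear, and $0\le W\le\underline W$. By Step 1 it suffices to verify (2.2) for $W$.

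Let $x$ and $p$ satisfy the hypothesis of (2.2), and let $y$ attain the minimum. The choice of $A$ gives $W(x)<A\Xi(x)$, so $y\ne0$. If $y=x$, then $p\in D^-\underline W(x)$ and $H(p)\le0$.

If $y\neq x$, put $q\doteq AD\Xi(x-y)$. Lemma 2.5(a), applied at $y$ with the test function $-A\Xi(x-\cdot)$, gives $H(q)\le0$. The function $\underline W(y)+A\Xi(\cdot-y)$ touches $W$ from above at $x$, so $q-p\in N(x)$. For $i\in I(x)$, (2.4) gives $\langle q,\gamma_i\rangle\le0$, and hence $\langle q-p,\gamma_i\rangle<0$. By Lemma 2.4(c), $p=q$.

*Step 4: if $\underline W$ is finite, it is an accessible subsolution.* By Step 3 and compactness there are $0=U^0\le U^1\le\cdots$ in $\mathcal A$ that converge to $\underline W$ uniformly on $S$. Take the maximum of $U^n$ with a path from $0$ to $U^{n+1}$. This gives a path from $U^n$ to $U^{n+1}$ lying between $U^n$ and $\underline W$. The concatenation of these paths shows that $\underline W$ is accessible.

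Suppose that $\underline W-\theta$ has a strict local maximum at $x\ne0$, with $\langle D\theta(x),\gamma_i\rangle<0$ for $i\in I(x)$. Then $U^n-\theta$ has local maxima at points $x_n\to x$, and eventually $I(x_n)\subset I(x)$. So $H(D\theta(x_n))>0$ for large $n$, and $H(D\theta(x))\ge0$.

Finally, an accessible supersolution is a limit of members of $\mathcal A$, and so is at most $\underline W$. Step 1 gives equality. ∎

## 3 The Differential Game

Let $x\in G$ and let $\beta:[0,\infty)\to\mathbb R^d$ be locally integrable. The state is the solution of the Skorokhod Problem
$$\phi(t)=x+\int_0^t\beta(r)\,dr+\sum_i\gamma_i\ell_i(t)\in G,$$
where each $\ell_i$ is continuous and nondecreasing, starts at $0$, and increases only when $\phi_i=0$. A solution exists under Condition 2.3 [5]. Under Condition 2.2, $\phi$ is unique and is a Lipschitz function of $x+\int_0^\cdot\beta$ in the supremum norm [10]. For a $C^1$ function $\theta$,
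$$\theta(\phi(t))-\theta(\phi(s))=\int_s^t\langle D\theta(\phi),\beta\rangle\,dr+\sum_i\int_s^t\langle D\theta(\phi),\gamma_i\rangle\,d\ell_i.\tag{3.1}$$

Let $L_j$ be the Legendre transform of $H_j$, and select $\beta_j(p)\in\partial H_j(p)$. Then
$$\langle p,\beta\rangle-L_j(\beta)\le H_j(p),\quad\text{with equality if }\beta=\beta_j(p).\tag{3.2}$$

A control of the minimizing player is a measurable function $k:[0,\infty)\to\{1,\dots,J\}$. A strategy $\nu$ of the maximizing player assigns a locally integrable $\beta=\nu[k]$ to each control. It must be nonanticipating: controls that agree a.e. on $[0,t]$ have images that agree a.e. on $[0,t]$. With $\sigma\doteq\inf\{t:\phi(t)=0\}$, let
$$C_T(x,\beta,k)\doteq-\int_0^{T\wedge\sigma}L_{k(t)}(\beta(t))\,dt.$$
This is well defined in $[-\infty,\infty)$, since $-L_j\le H_j(0)$. The finite and infinite time values are
$$V_T(x)\doteq\sup_\nu\inf_kC_T(x,\nu[k],k),\qquad V(x)\doteq\sup_\nu\inf_k\limsup_{T\to\infty}C_T(x,\nu[k],k).\tag{3.3}$$

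**Remark** In the minimum time case, $L_j$ equals $-1$ on a convex set and $\infty$ off it. If the maximizing player respects this constraint, the payoff in (3.3) is $\sigma\in[0,\infty]$, and so $V$ is the value studied in [1, Section 4]. There, a play with $\sigma=\infty$ is in effect assigned the payoff $+\infty$. That convention cannot be kept for the risk-sensitive example, because the maximizing player could set all rates to zero at a finite running cost, making the value infinite at every $x\ne0$. Theorem 4.1 shows that, when $V$ is finite, the usual ways of charging such a play its running cost all agree.

Write $(V_T)_*$ for the lower semicontinuous envelope of $V_T$, and let $v\doteq\sup_T(V_T)_*$.

**Lemma 3.1** *The functions $V_T$ are nondecreasing in $T$ and satisfy $0\le V_T\le V$. The function $v$ is a supersolution.*

**Proof** From any given time on, the maximizing player can use $\beta(t)=\beta_{k(t)}(0)$ and earn at rate $H_{k(t)}(0)>0$ until the game ends. This proves the first sentence. Rescaling time gives $V_{\alpha T}(\alpha x)=\alpha V_T(x)$, and $V_T(0)=0$. So $v$ is radially linear. It is also nonnegative and lower semicontinuous.

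Suppose that (2.2) fails for $v$ at $x_0$ and $p$. Let $\theta$ touch $v$ from below at $x_0$, with $D\theta(x_0)=p$. By (3.2) there are $\delta>0$ and a compact neighborhood $O$ of $x_0$ in $G\setminus\{0\}$ such that, for $y\in O$, $i\in I(y)$ and all $j$,
$$\theta(y)\le v(y),\qquad\langle D\theta(y),\gamma_i\rangle\ge0,\qquad\langle D\theta(y),\beta_j(p)\rangle-L_j(\beta_j(p))\ge\delta.$$

Consider the strategy $\beta(t)=\beta_{k(t)}(p)$. Its velocities are bounded. Hence there is $\tau>0$ such that, for every control and every starting point $y$ near $x_0$, the path stays in $O$ on $[0,\tau]$. By (3.1),
$$C_\tau(y,\beta,k)+\theta(\phi(\tau))\ge\theta(y)+\delta\tau.$$
The relatively open sets $\{(V_T)_*>\theta-\delta\tau/2\}$ increase with $T$ and cover $O$. So $V_T\ge\theta-\delta\tau/2$ on $O$ for some $T$. From time $\tau$ on, let the maximizing player use a nearly optimal strategy for $V_T(\phi(\tau))$. This gives
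$$V_{T+\tau}(y)\ge\theta(y)+\delta\tau/2$$
for all $y$ near $x_0$. It follows that $v(x_0)>\theta(x_0)$, a contradiction. ∎

**Lemma 3.2** *Let $W$ be a Lipschitz supersolution. For every $x\in G$, strategy $\nu$ and $\varepsilon>0$, there is a control $k$ with*
$$\sup_TC_T(x,\nu[k],k)\le W(x)+\varepsilon.$$

**Proof** We may take $x\neq0$. The control is built from rules of the form "hold the value $j$ until $(t,\phi(t))$ first meets a given closed set." To apply such a rule, continue the control already defined by the constant $j$, compute the path produced by $\nu$, and cut at the hitting time. Since $\nu$ is nonanticipating, later choices do not alter the path up to that time.

We first describe one *stage*. It starts at a time $s$ with $\phi(s)=z_0\ne0$, and has a tolerance $\varepsilon'>0$. It ends at the first $t$ for which $t=s+1$ or $\Xi(\phi(t))=\Xi(z_0)/2$.

Let $\kappa$ be a Lipschitz constant of $W$ for $\Xi$. Choose $n$ with $\kappa^2/n\le\varepsilon'$ and $\kappa/n<\Xi(z_0)/2$, and put
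$$W_n(z)\doteq\min_{y\in G}\big[W(y)+n\xi(z-y)\big].$$
Every minimizer satisfies $n\Xi(z-y)\le\kappa$, and so $W-\varepsilon'\le W_n\le W$. Choose $\rho>0$ such that, for all $j$,
$$H_j(D\xi(w'))\le H_j(D\xi(w))+\varepsilon'\quad\text{if }\Xi(w)\le\kappa\text{ and }\Xi(w'-w)\le\rho.$$

Let $z$ be the position at the start of the stage, or at a later switching time within it, and let $y$ be a minimizer for $W_n(z)$. Then $y\neq0$, since $\Xi(z)>\kappa/n$. By Lemma 2.5(a), with the test function $-n\xi(z-\cdot)$, there is $j$ with $H_j(nD\xi(z-y))\le0$. Hold this $j$ until $\Xi(\phi-z)=\rho/n$ or the stage ends.

The function $\theta\doteq W(y)+n\xi(\cdot-y)$ dominates $W_n$ and equals it at $z$. While $j$ is held we have $H_j(D\theta(\phi))\le\varepsilon'$, and the boundary terms in (3.1) are nonpositive by (2.4). By (3.2), the quantity
$$W_n(\phi(t))-\int_s^tL_k(\beta)\,dr-\varepsilon'(t-s)$$
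therefore does not exceed its value at the last switching time.

A stage contains finitely many switches. Otherwise, extend $k$ arbitrarily past their accumulation point. The resulting continuous path would move by $\rho/n$ on infinitely many disjoint subintervals of $[s,s+1]$, which is impossible. Thus, throughout the stage,
$$W(\phi(t))-\int_s^tL_k(\beta)\,dr\le W(z_0)+2\varepsilon'.$$

Now run consecutive stages with tolerances $\varepsilon2^{-l-1}$, $l=1,2,\dots$, and let $t_\infty$ be their total length. Since $W\ge0$, we get $C_T\le W(x)+\varepsilon$ for $T<t_\infty$. If $t_\infty<\infty$, extend $k$ arbitrarily. In that case all but finitely many stages halve $\Xi(\phi)$, so $\sigma=t_\infty$. The bound extends to $T\ge t_\infty$ by monotone convergence, because the $L_j$ are bounded below. ∎

## 4 Characterization of the Value of the Infinite Time Game

We can now state the first main result.

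**Theorem 4.1** *Assume Conditions 2.1–2.3.*

*(a) $V$ is finite on $G$ if and only if there is a finite supersolution.*

*(b) If $V$ is finite, then it is a Lipschitz continuous, accessible solution of (2.1), and it is the least supersolution. Moreover, $V_T\uparrow V$ uniformly on compact sets, and $V$ is unchanged if the upper limit in (3.3) is replaced by the lower limit or by the supremum over $T$.*

*(c) Conversely, if $W$ is an accessible supersolution, then $V=W$.*

**Proof** Theorem 2.7 and Lemma 3.1 give
$$\underline W\le v\le\sup_TV_T\le V.$$
If $\underline W$ is finite then it is Lipschitz, and Lemma 3.2 gives $V\le\underline W$. So $V$ is finite exactly when $\underline W$ is, and then all four functions agree. Parts (a) and (c) and the first sentence of (b) follow from Theorem 2.7.

The lower semicontinuous functions $(V_T)_*$ increase to the continuous function $V$, so the convergence is uniform on compact sets by Dini's theorem. Finally, the proof that $V_T\le V$ is valid with the lower limit in (3.3), and Lemma 3.2 bounds the supremum. ∎

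**Remark** Theorem 4.1 contains [1, Theorem 4.3]. That theorem characterizes $V$, among Lipschitz radially linear functions $W$ that are positive off the origin, by (2.2) together with
$$[H(bp)-(1-b)]\vee\max_{i\in I(x)}\langle bp,\gamma_i\rangle\ge0\quad\text{for }x\neq0,\ p\in D^+W(x),\ b\in[0,1].\tag{4.1}$$
In the minimum time case $H(bp)-(1-b)=bH(p)$, so every subsolution satisfies (4.1). Conversely, (4.1) makes $bW$ a $(1-b)$-subsolution for $0<b<1$, so $W$ is accessible.

We next turn to the computation of $V$. Let
$$K\doteq\{p:\langle p,\gamma_i\rangle\ge0\text{ for all }i\},\qquad\Omega\doteq\{p\in K:H(p)>0\}.$$
Call a closed convex set $Y$ with $0\in Y\subset K$ *saturated* if

1. $p\in K$, $q\in Y$ and $p\le q$ imply $p\in Y$;
2. $Y$ contains every connected component of $\Omega$ that it meets.

The cone $K$ is saturated, and so is any intersection of saturated sets. Let $Z$ be the smallest saturated set, and put
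$$h_Z(x)\doteq\sup_{p\in Z}\langle p,x\rangle.$$
The following condition involves only the directions of constraint.

**Condition 4.2** *Let $x\in G$, $q\in K$ and $a\in N(x)$. If $\langle q,x\rangle>0$ and $\langle q-a,\gamma_i\rangle>0$ for all $i\in I(x)$, then $q-a\in K$.*

**Lemma 4.3** *Condition 4.2 holds in the Harrison–Reiman case, in which $(\gamma_j)_i\le0$ for all $i\ne j$. It also holds if $d\le2$.*

**Proof** Put $p\doteq q-a$. We must show that $\langle p,\gamma_j\rangle\ge0$ for $j\notin I(x)$. In the Harrison–Reiman case this follows from $\langle a,\gamma_j\rangle\le0$.

For $d\le2$, the only case to consider, up to symmetry, is $d=2$ and $I(x)=\{1\}$. Then $p_2=q_2>0$. Write $\gamma_1=(1,u)$ and $\gamma_2=(w,1)$. If $w\le0$ the previous argument applies. If $w>0$, then $\langle p,\gamma_1\rangle>0$ gives $\langle p,\gamma_2\rangle>(1-uw)p_2$. By (2.4), $\xi$ does not increase along the segment from $e_1$ to $e_1-\gamma_1$, so $|u|\Xi(e_2)\le\Xi(e_1)$. Likewise $|w|\Xi(e_1)\le\Xi(e_2)$. Hence $uw\le1$. ∎

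**Theorem 4.4** *Assume Conditions 2.1–2.3.*

*(a) $V\ge h_Z$ on $G$.*

*(b) Under Condition 4.2, $V$ is finite on $G$ if and only if $Z$ is bounded. In that case*
$$V(x)=\max_{p\in Z}\langle p,x\rangle,\qquad x\in G,\tag{4.2}$$
*and $V$ is the only Lipschitz supersolution whose gradient lies in $Z$ almost everywhere.*

*(c) If Condition 4.2 fails, there is a Hamiltonian satisfying Condition 2.1 for which $Z$ is bounded and (4.2) is false.*

**Proof** (a) Let
$$Y\doteq\{p\in K:\langle p,\cdot\rangle\le\underline W\text{ on }G\}.$$
This set is closed and convex, contains $0$, and has property 1. If $p\in\Omega$, then $\langle p,\cdot\rangle$ is a strict subsolution by (2.5). If also $p\in Y$, then $\underline W-\langle p,\cdot\rangle$ has a positive lower bound on $S$ by Lemma 2.6, so $Y$ contains a neighborhood of $p$ in $K$. Thus $Y\cap\Omega$ is both open and closed in $\Omega$, which gives property 2. Hence $Z\subset Y$, and $h_Z\le\underline W\le V$.

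(b) Condition 2.3 provides a vector $\gamma$ with positive components such that $\langle p,\gamma\rangle\ge0$ on $K$. So a subset of $K$ is bounded as soon as its components are bounded above. By (a), $p_i\le V(e_i)$ for $p\in Z$. Hence $Z$ is bounded if $V$ is finite.

Suppose that $Z$ is bounded, and let $m$ be as in Lemma 2.4. If $p\in Z\cap\Omega$, then a short segment from $p$ in the direction $m$ lies in $\Omega$, and therefore in $Z$. Consequently
$$\langle p,x\rangle<h_Z(x)\qquad\text{for }p\in Z\cap\Omega,\ x\in G\setminus\{0\}.\tag{4.3}$$
Taking $p=0$ shows that $h_Z>0$ on $G\setminus\{0\}$.

Let $x$ and $p$ satisfy the hypothesis of (2.2) for $h_Z$. Then $p=q-a$, where $a\in N(x)$, $q\in Z$ and $\langle q,x\rangle=h_Z(x)>0$. Condition 4.2 gives $p\in K$, and property 1 gives $p\in Z$. Since $\langle p,x\rangle=h_Z(x)$, (4.3) shows that $p\notin\Omega$, that is, $H(p)\le0$. So $h_Z$ is a finite supersolution. Theorem 4.1 gives $V\le h_Z$, which proves (4.2).

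The gradient of $h_Z$ lies in $Z$ almost everywhere. If a Lipschitz supersolution $W$ has the same property, then $W(x)=\langle DW(x),x\rangle\le V(x)$ almost everywhere. Since $V$ is the least supersolution, $W=V$.

(c) Let $x,q,a$ violate Condition 4.2, and take $M>\max_i|q_i|$. Let $H$ be the minimum of the distances to the $d+1$ closed convex sets
$$K\cap\{p:\langle p,x\rangle\ge\langle q,x\rangle\},\qquad K\cap\{p:p_i\ge M\},\quad i=1,\dots,d.$$
These sets contain large multiples of $m$ and do not contain $0$, so Condition 2.1 holds. The set $\Omega$ is convex, and its closure
$$\{p\in K:\langle p,x\rangle\le\langle q,x\rangle,\ p_i\le M\text{ for all }i\}$$
is bounded and saturated. This closure is therefore $Z$. It follows that $q-a\in D^-h_Z(x)$. But $H(q-a)>0$, because $q-a\notin K$. So $h_Z$ is not a supersolution, and $V\ne h_Z$ by Theorem 4.1. ∎

**Remark** If $\Omega$ is connected, then $h_Z(x)=\sup_{p\in\Omega}\langle p,x\rangle$ on $G$. This applies in the minimum time case, where $\Omega$ is star-shaped (compare [9]). In general the component of the origin does not determine $V$, as Example B below shows.

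## 5 Examples From Risk-Sensitive Network Optimization

Consider a network whose classes $1,\dots,d$ are partitioned into stations $s$. Class $i$ has nominal arrival rate $\lambda_i\ge0$ and service rate $\mu_i>0$. After service it becomes class $r(i)$, where $r(i)=0$ means departure, and every route ends in departure. Thus $\gamma_i=e_i-e_{r(i)}$, with $e_0\doteq0$. Conditions 2.2 and 2.3 hold for these directions [10, 12], and Condition 4.2 holds by Lemma 4.3. Note that $p_i$ is the sum of $\langle p,\gamma_l\rangle$ over the classes $l$ on the route that starts at $i$.

Let $c>0$ be the risk parameter, and put
$$\Lambda(p)\doteq c+\sum_i\lambda_i(e^{p_i}-1),\qquad\eta_s(p)\doteq\max_{i\in s}\mu_i\big(1-e^{-\langle p,\gamma_i\rangle}\big).$$
An index $j$ selects one class $j_s$ at each station, and
$$H_j(p)=\Lambda(p)-\sum_s\mu_{j_s}\big(1-e^{-\langle p,\gamma_{j_s}\rangle}\big),\qquad H(p)=\Lambda(p)-\sum_s\eta_s(p).$$
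Condition 2.1 holds, with $H(0)=c$. Our results concern this game. We do not address its formal derivation from a stochastic model in [1].

For $0\le u<\mu^s\doteq\min_{i\in s}\mu_i$, define $p^s(u)\in K$ by
$$\langle p^s(u),\gamma_i\rangle=\log\frac{\mu_i}{\mu_i-u}\ \text{ for }i\in s,\qquad\langle p^s(u),\gamma_i\rangle=0\ \text{ for }i\notin s.$$
Its components are convex and nondecreasing in $u$, and vanish at $u=0$. The function
$$f_s(u)\doteq H(p^s(u))=\Lambda(p^s(u))-u$$
is convex, with $f_s(0)=c$. So $F_s\doteq\{u\in[0,\mu^s):f_s(u)\le0\}$ is an interval. When it is nonempty, it has a least element $u_s>0$.

On the box $Q\doteq\prod_s[0,\mu^s)$ define
$$P(\eta)\doteq\sum_sp^s(\eta_s),\qquad g(\eta)\doteq H(P(\eta))=\Lambda(P(\eta))-\sum_s\eta_s.$$
Since $\Lambda$ is convex and nondecreasing, $g$ is convex, and
$$p\le P(\eta(p))\ \text{ and }\ H(p)\le g(\eta(p))\qquad\text{if }p\in K,\ \eta(p)\in Q.\tag{5.1}$$
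The restriction of $g$ to the $s$th axis is $f_s$. Convexity therefore gives
$$g(\eta)\le0\qquad\text{if }\eta\ge0\text{ and }\sum_s\eta_s/z_s=1\text{ for some }z_s\in F_s.\tag{5.2}$$

Given $z=(z_s)$ with $z_s\in F_s$, let $W_z(x)\doteq\max_s\langle p^s(z_s),x\rangle$, and define the compact set
$$E_z\doteq\Big\{p\in K:\ p\le q\text{ for some }q\in\operatorname{conv}\{p^s(z_s)\}_s,\ \ \sum_s\eta_s(p)/z_s\ge1\Big\}.$$

**Lemma 5.1** *If $H\le0$ on $E_z$, then $W_z$ is a supersolution. This is the case if $\bar z\doteq\max_sz_s$ belongs to every $F_s$.*

**Proof** The function $W_z$ is positive on $G\setminus\{0\}$. Let $x$ and $p$ satisfy the hypothesis of (2.2) for $W_z$. Then $p=q-a$ with $q\in\operatorname{conv}\{p^s(z_s)\}_s$ and $a\in N(x)$, and $\langle p,x\rangle=W_z(x)$. By Condition 4.2, $p\in K$.

Put $t\doteq\sum_s\eta_s(p)/z_s$. If $t<1$, then (5.1) and convexity give
$$p\le\sum_s\frac{\eta_s(p)}{z_s}\,p^s(z_s).$$
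This yields $\langle p,x\rangle\le tW_z(x)$, a contradiction. So $p\in E_z$, which proves the first assertion.

For the second, let $p\in E_z$. Then $\Lambda(p)\le\max_s\Lambda(p^s(z_s))\le\bar z$. Hence $H(p)\le0$ if $\sum_s\eta_s(p)\ge\bar z$. Otherwise, the intermediate value theorem gives numbers $z_s'\in[z_s,\bar z]\subset F_s$ with $\sum_s\eta_s(p)/z'_s=1$. Then $H(p)\le0$ by (5.1) and (5.2). ∎

**Theorem 5.2** *For the network game, $V$ is finite on $G$ if and only if every $F_s$ is nonempty and $H\le0$ on $E_u$, where $u=(u_s)$. A sufficient condition is $\bigcap_sF_s\ne\emptyset$. If $V$ is finite, then*
$$V(x)=\max_s\langle p^s(u_s),x\rangle,\tag{5.3}$$
*and $V$ is the only Lipschitz supersolution $W$ with the following property: for almost every $x$, there is a continuous curve $\pi:[0,1]\to K$ from $0$ to $DW(x)$ with $H(\pi(b))>0$ for $b<1$.*

**Proof** Both sufficiency statements follow from Lemma 5.1 and Theorem 4.1. For the second, note that $\max_su_s$ lies in $\bigcap_sF_s$ whenever that set is nonempty.

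Suppose that $V$ is finite, so that $Z$ is bounded. The curve $p^s(\cdot)$ is unbounded, starts at $0$, and stays in $\Omega$ until its parameter reaches $F_s$. Hence $F_s\ne\emptyset$ and $p^s(u_s)\in Z$. It follows that $W_u\le V$ and $E_u\subset Z$.

Assume that $H(p)>0$ for some $p\in E_u$, and put $\eta\doteq\eta(p)$. Increase the numbers $\langle p,\gamma_i\rangle$ continuously, subject to
$$\mu_i\big(1-e^{-\langle p,\gamma_i\rangle}\big)\le\eta_s\qquad\text{for }i\in s.$$
This leaves $\eta(p)$ unchanged and does not decrease $\Lambda(p)$. So the point stays in $\Omega$, and therefore in $Z$. If $\eta\notin Q$, one of the numbers could be increased without bound, which is impossible. Thus $\eta\in Q$ and $P(\eta)\in Z\cap\Omega$. In particular $g(\eta)>0$.

Let $t\doteq\sum_s\eta_s/u_s\ge1$. By (5.2), $g(\eta/t)\le0$, so $t>1$. Convexity now gives $g(\alpha\eta)>0$ for all $\alpha\ge1$ with $\alpha\eta\in Q$. The corresponding points $P(\alpha\eta)$ form an unbounded curve in $\Omega$ that starts in $Z$, a contradiction. We conclude that $H\le0$ on $E_u$. By Lemma 5.1, $W_u$ is a supersolution, so $V\le W_u$. This proves (5.3).

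The curves $\pi(b)=p^s(bu_s)$ show that $V$ has the stated property. Any $W$ with this property has $DW\in Z$ almost everywhere, and Theorem 4.4(b) gives uniqueness. ∎

Example 3 of [1] is the line $1\to2\to3\to4$, with arrivals at rate $\lambda$ to class 1 and stations $A=\{1,4\}$ and $B=\{2,3\}$. Here
$$f_s(u)=c+\lambda\Big(\prod_{i\in s}\frac{\mu_i}{\mu_i-u}-1\Big)-u,$$
and $u_s$ is the least root of $f_s$ in $(0,\mu^s)$. Whenever the value is finite, it is
$$V(x)=\max_{s\in\{A,B\}}\ \sum_{i\in s}(x_1+\dots+x_i)\log\frac{\mu_i}{\mu_i-u_s}.$$
We end with two choices of the parameters.

**Example A: Segments Cannot Be Used.** Let $\lambda=1$, $c=26$ and $\mu=(44,66,66,66)$. Then
$$f_A(33)=0,\qquad f_A'(33)=-1/33,\qquad f_B(33)=-4.$$
So $u_B<u_A=33$, and $V$ is finite. Since $p^s_1(u_s)=\log(u_s-25)$, the gradient of $V$ at interior points near $e_1$ is $p\doteq p^A(33)=(\log8,\log2,\log2,\log2)$. For $b\in[0,1]$,
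$$H(bp)\le8^b+44\cdot4^{-b}-19.$$
The right side vanishes at $b=1$ and has derivative $2\log2$ there. Hence $H(bp)<0$ for $b$ slightly less than $1$. Thus $V$ violates (4.1), even if the term $1-b$ is deleted.

Some selection criterion is nevertheless needed. Let $\bar z>33$ be the right endpoint of $F_A\cap F_B$. It is a root of $f_s$ for at least one station. Put $z_s=\bar z$ for one such station and $z_s=u_s$ for the other. Then $W_z$ is a supersolution by Lemma 5.1, and a subsolution by (2.5). It differs from $V$, because $W_z(e_1)=\log(\bar z-25)>\log 8=V(e_1)$.

**Example B: A Distant Component Makes the Value Infinite.** Let $\lambda=1$, $c=28$ and $\mu=(40,54,54,1000)$. Then $f_A(34)<0$ and $f_B(36)=f_B'(36)=0$. So both roots exist, and $u_B=36$. By (5.1) and (5.2), the component of $\Omega$ containing $0$ lies in the bounded set $\{p\in K:\sum_s\eta_s(p)/u_s<1\}$.

However, $Z$ contains $p^B(36)=(\log9,\log9,\log3,0)$, and therefore also $(\log9)e_1$. For $t\ge0$,
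$$H(te_1)=e^{-t}(e^t-5)(e^t-8).$$
So the ray $\{te_1:t>\log8\}$ lies in $\Omega$ and meets $Z$, and hence lies in $Z$. By Theorem 4.4(a), $V(x)=\infty$ whenever $x_1>0$.
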